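# Learning POMDPs from Any Feedback Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a partially observable Markov decision process (POMDP) can be learned from one trajectory of an arbitrary policy, which may be deterministic, history dependent and unknown. For almost every model, the answer depends on the numbers $O$ of observations and $I$ of actions, and not on the number of hidden states. If $O>I$, every policy that uses each action a positive fraction of the time reveals all parameters at rate $T^{-1/2}$. If $O=I$, the same holds locally. If $O<I$, some such policy leaves a continuum of models indistinguishable. For $O\ge I$, we deduce expected regret $O(\sqrt T)$ for almost every model and every reward function. Rewards are never observed, and the hidden states may outnumber the observations.

## 1. Introduction

A POMDP describes a controller that steers a hidden Markov chain using noisy measurements. The data available for estimating such a model often come from a controller that was doing its job: a treatment protocol, a maintenance rule, or the learner's own current policy. These controllers are typically deterministic and history dependent. After any given history, only one action is ever seen.

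Xiong et al. (2022) met this difficulty in average-reward learning with unobserved rewards. Their estimator needs long runs of a single action, so it cannot use the data gathered during exploitation. The resulting regret is $O(T^{2/3}\sqrt{\log T})$. They ask whether spectral estimation extends to adaptive data, and whether regret $\sqrt T$ is attainable.

Behind the first question lies a more basic one: do adaptive data determine the model at all? We study it for generic POMDPs and all policies at once, and make three contributions.

The first is a sharp threshold (Theorem 1). Consider policies that use every action a positive fraction of the time. All of them gather information at a linear rate, in every parameter direction, if and only if $O\ge I$. When $O>I$, they also separate the true model from every distant one. For example, with two actions and three observations, no such controller can mask a generic system, however many hidden states it has.

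The second concerns algorithms. A likelihood-based estimator attains rate $T^{-1/2}$ without knowing the policy (Theorem 2). A certainty-equivalence learner with polylogarithmic exploration attains regret $O(\sqrt T)$ (Theorem 3). Neither needs the linearly independent observation distributions assumed by Xiong et al. The constants depend on the instance.

The third is the method. Under feedback, a wrong model could imitate the true one by using different coordinates for its belief in different states of the controller. We show that only finitely many coordinate changes can occur, even for a controller with infinite memory. We then prove that the resulting matrix equations have only the trivial solution.

### 1.1. Related Literature

Without control, generic identifiability of hidden Markov models goes back to Petrie (1969); see also Allman et al. (2009). For linear systems, the loss of identifiability under feedback is classical (Gustavsson et al. 1977).

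Earlier recovery guarantees for POMDPs restrict the policy or the observations. Azizzadenesheli et al. (2016) use randomized memoryless policies. Russo et al. (2025a) allow deterministic belief-based policies, but assume a known observation kernel and observed rewards. Shaw et al. (2026) relax the rank conditions of spectral methods. Optimistic likelihood methods (Liu et al. 2022) avoid parameter recovery, but rely on observed rewards.

Two papers are closest to ours. Russo et al. (2025b) extend spectral estimation to a class of belief-based policies and obtain $\tilde O(\sqrt T)$ regret. They make observability and ergodicity assumptions, and need at least as many observations as states. Zhang et al. (2026) convert likelihood gaps into parameter errors, also when states outnumber observations. Their policies are randomized and memoryless, or play blocks of actions drawn in advance. To our knowledge, no earlier result covers arbitrary feedback with an arbitrary number of states.

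Worst-case episodic problems are harder. Multi-step revealing models can force regret $T^{2/3}$ (Chen et al. 2023), and history-dependent logging can make policy evaluation exponentially hard (Jajoo 2026, Luo et al. 2026). Our results concern generic time-homogeneous models of fixed size.

Our proofs use the strongly dense subgroups of Breuillard et al. (2012), a minimal-dimension argument of Furstenberg (1963), and tempered posteriors as in Zhang (2006). Proving uniqueness through tangent spaces is inspired by work on tensor identifiability (Chiantini and Ottaviani 2012).

Section 2 sets up the problem, Section 3 gives the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the e-companion.

## 2. Problem Formulation

There are $M\ge2$ hidden states, actions $\mathcal I=\{1,\dots,I\}$, and observations $\{1,\dots,O\}$ with $O\ge2$. In period $t=0,1,\dots$:

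- the agent chooses $I_t$ and earns $R(M_t,I_t)\in[0,1]$;
- the state moves from $M_t$ to $M_{t+1}$ according to the matrix $P_{I_t}$;
- the agent sees $O_{t+1}\sim\Omega(\cdot\mid M_{t+1},I_t)$.

The function $R$ is known, but states and rewards are not seen. The law of $M_0$ is arbitrary and unknown. A *policy* is any rule, possibly randomized, for choosing $I_t$ from $(I_0,O_1,\dots,I_{t-1},O_t)$.

Let $D_{i,o}=\operatorname{diag}(\Omega(o\mid\cdot,i))$. The parameters of action $i$ are $\theta_i=(P_i,(D_{i,o})_o)$, and the model is $\theta=(\theta_i)_i$. The norm $\|\cdot\|$ is the largest absolute entry, and $\mathbf 1$ is the column of ones. Positive constants $c,C$ may change from line to line.

### 2.1. Beliefs and Likelihood

The belief $b_t$ and the predicted belief $q_t$ are row vectors. They follow the filter
$$q_t=b_tP_{I_t},\qquad p_t(o)=q_tD_{I_t,o}\mathbf 1,\qquad b_{t+1}=\frac{q_tD_{I_t,O_{t+1}}}{p_t(O_{t+1})}.\tag{1}$$
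A superscript $\theta$ means that (1) is run with model $\theta$ from the uniform belief. Define
$$L_T(\theta)=\prod_{t<T}p_t^\theta(O_{t+1}),\qquad S_T(\theta,\theta')=\sum_{t<T}\|p_t^\theta-p_t^{\theta'}\|_1^2 .$$
Thus $L_T$ is the likelihood, and $S_T$ measures how well the realized trajectory separates two models. Neither requires knowledge of the policy.

### 2.2. Assumptions

**Assumption 1.** All transition and observation probabilities are at least a known rational number $\epsilon\in(0,\min\{1/M,1/O\})$.

**Assumption 2.** For each $i$, we know an ordering of the states along which $\Omega(1\mid m,i)$ is nonincreasing.

Assumption 2 names the states. Some such convention is needed when rewards are unobserved (Xiong et al. 2022, Remark 2).

The models satisfying both assumptions form a compact convex set $\Theta$ of dimension $d=IM(M+O-2)$. For $J\subseteq\mathcal I$, we write $\theta_J$ and $\Theta_J$ for the restrictions to the actions in $J$.

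**Definition 1.** A model is *generic* if its $d$ free coordinates are algebraically independent over $\mathbb Q$.

Almost every model is generic. A generic model in $\Theta$ is an interior point and has invertible transition matrices.

We use the following known facts (Xiong et al. 2022, Propositions 1, 3 and 4, and the forgetting lemma in their e-companion).

**Proposition 1.** *There are $C$ and $\alpha<1$, depending only on $\epsilon$ and the dimensions, with these properties.*

*(a) Two filters with models $\theta,\theta'\in\Theta$, run on the same history, satisfy*
$$\|b_t-b_t'\|_1\le C\big(\|\theta-\theta'\|+\alpha^t\|b_0-b_0'\|_1\big).$$

*(b) For $\theta\in\Theta$ and nonempty $J\subseteq\mathcal I$, let $\rho_J(\theta)$ be the optimal average reward using actions in $J$. There is a function $h$ of span at most $C$ such that*
$$\rho_J(\theta)+h(b)=\max_{i\in J}\Big\{bR(\cdot,i)+\sum_o(bP_iD_{i,o}\mathbf 1)\,h(b^{i,o})\Big\},\tag{2}$$
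*where $b^{i,o}$ is the update of $b$ under (1).*

The *greedy policy* of $\theta$ on $J$ runs the filter of $\theta$ and plays a maximizer in (2).

### 2.3. Learning from Feedback Data

Let $N_T(i)$ count the periods $t<T$ with $I_t=i$. An action that is never used cannot be learned, so we work on the event
$$\mathcal C_T(\eta)=\{N_T(i)\ge\eta T\text{ for all }i\}.$$
This event constrains only the totals. It says nothing about the histories after which an action is used.

For online learning, let $\rho^*=\rho_{\mathcal I}(\theta)$. The regret is $\mathcal R_T=T\rho^*-\sum_{t<T}R(M_t,I_t)$.

## 3. The PACE Learning Algorithm

### 3.1. Estimation: Tempered Posterior

Given a block of $T$ consecutive periods and a set $V$ of candidate models, a *tempered draw on $V$* is a sample from the density on $V$ proportional to $\sqrt{L_T(\theta')}$. The filter restarts from the uniform belief at the beginning of the block.

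### 3.2. Control: Pilot and Certainty Equivalence

**Algorithm 1 (PACE).** List the nonempty subsets of $\mathcal I$ in order of increasing size. In episode $k=1,2,\dots$:

1. Play each action $i$ for $k^6$ consecutive periods, and take a tempered draw on $\Theta_{\{i\}}$ from that run. These draws form the pilot estimate $\tilde\theta^k$.
2. Let $J_k$ be the first set $J$ in the list with $\rho_J(\tilde\theta^k)\ge\rho_{\mathcal I}(\tilde\theta^k)-1/k$.
3. For $2^k$ periods, follow a greedy policy on $J_k$. Use the model $\hat\theta^{k-1}$ if $k>1$ and $J_k=J_{k-1}$, and use $\tilde\theta^k$ otherwise.
4. From those $2^k$ periods, take a tempered draw $\hat\theta^k$ on
$$V_k=\{\theta'\in\Theta_{J_k}:\|\theta'-\tilde\theta^k_{J_k}\|\le2k^{-2}\}.$$

### 3.3. Discussions on the PACE Algorithm

Only $O(I\log^7T)$ of the first $T$ periods are exploratory. They locate the model roughly and decide which actions are needed. The precision comes from the exploitation data.

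The algorithm needs no singular values and no knowledge of $T$. It assumes access to a solver for (2) and to a sampler for tempered draws. We make no claim of computational efficiency.

## 4. Identification and Regret Analysis

A *path* of length $l\ge0$ is a sequence $w=(i_0,o_1,i_1,\dots,o_l,i_l)$. Its matrix is
$$A_w=D_{i_0,o_1}P_{i_1}\cdots D_{i_{l-1},o_l}P_{i_l},$$
with $A_w=\mathrm{Id}$ if $l=0$. A *tree* assigns an action to every finite observation string, including the empty one. Each observation string then determines a path of the tree.

Our first result provides two rank conditions that are usually assumed or enforced by randomization.

**Proposition 2 (Rank conditions under feedback).** *Let $\theta\in\Theta$ be generic.*

*(a) There is $l_0$ such that, for every tree, the vectors $A_w\mathbf 1$ over its paths of length at most $l_0$ span $\mathbb R^M$.*

*(b) Let $(I_t,O_t)_{t\in\mathbb Z}$ be stationary, let $\mathcal F_t=\sigma(I_s,O_s:s\le t)$, and suppose that*
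$$\mathbb P(O_{t+1}=o\mid\mathcal F_t)\ge\epsilon\quad\text{for all }o.\tag{3}$$
*Let $q_t$ be computed with $\theta$ from the infinite past. Then $\mathbb P(q_0\in V)=0$ for every proper subspace $V\subset\mathbb R^M$.*

A *feedback graph* is a finite, strongly connected directed multigraph. Each vertex $v$ carries an action $i(v)$, and each edge carries an observation. Every vertex has at least one outgoing edge for each observation.

We will show that a model $\theta'$ can imitate $\theta$ only if some feedback graph carries invertible matrices $G_v$ with
$$G_v\mathbf 1=\mathbf 1,\qquad G_vD'_{i,o}P'_j=D_{i,o}P_jG_{v'}\tag{4}$$
on every edge $v\xrightarrow{o}v'$. Here and below, $i=i(v)$ and $j=i(v')$.

To state the first-order version of (4), let $\iota$ be a formal symbol with $\iota^2=0$. A *tangent vector* $\dot\theta$ is a perturbation that preserves the sum-to-one constraints.

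**Proposition 3 (Rigidity).** *Let $\theta\in\Theta$ be generic, and fix a feedback graph.*

*(a) Let $O\ge I$. If (4) holds with $\theta'=\theta+\iota\dot\theta$ and $G_v=\mathrm{Id}+\iota X_v$, where $\dot\theta$ is tangent, then $\dot\theta_i=0$ for every action in the graph.*

*(b) Let $O>I$. If (4) holds with $\theta'\in\Theta$ and real invertible $G_v$, then $\theta'_i=\theta_i$ for every action in the graph.*

These propositions lead to our main result.

**Theorem 1.** *Let $\theta^\circ\in\Theta$ be generic, with any number of hidden states, and let $\eta>0$.*

*(a) If $O\ge I$, there are a neighborhood $U$ of $\theta^\circ$ and constants $c,C>0$ with the following property. For every true model $\theta\in U$, every policy and every $T$, outside an event of probability at most $Ce^{-cT}$, the event $\mathcal C_T(\eta)$ implies*
$$S_T(\theta,\theta')\ge cT\|\theta-\theta'\|^2\tag{5}$$
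*for all $\theta'\in U$ simultaneously.*

*(b) If $O>I$, the same holds for all $\theta'\in\Theta$ simultaneously.*

*(c) If $O<I$, there is a deterministic policy with $\liminf_T N_T(i)/T\ge\epsilon/(2I)$ almost surely for all $i$, under which an $M(M-1)$-dimensional family of models through $\theta^\circ$ gives the history the same law.*

For each $\eta$, the neighborhoods $U$ cover an open set of full measure. So the conclusion is stable under perturbation of the model.

**Theorem 2.** *Let $O\ge I$, and let $\eta$, $U$ and the true model $\theta\in U$ be as in Theorem 1. Let $V\subseteq\Theta$ be a Borel set containing every model of $\Theta$ within $T^{-1/2}$ of $\theta$. If $O=I$, assume also that $V\subseteq U$. Under every policy, a tempered draw $\hat\theta$ on $V$ satisfies*
$$\mathbb P\big(\mathcal C_T(\eta),\ \|\hat\theta-\theta\|\ge x\big)\le Ce^{-cTx^2}\qquad(x>0).$$
*The constants do not depend on the policy, $V$, $T$ or the initial law.*

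When $O>I$, we may take $V=\Theta$. By Lemma EC.1, one logged trajectory then yields, for every reward function, a policy whose average reward is within order $T^{-1/2}$ of optimal.

**Theorem 3.** *Let $O\ge I$. For every generic $\theta\in\Theta$ and every reward function $R$, there is $C$ such that Algorithm 1 satisfies $\mathbb E[\mathcal R_T]\le C\sqrt T$ for all $T$.*

**Remark 1 (Constants).** The constants come from a compactness argument and are not explicit. Theorem 3 is a bound for each instance, not a minimax bound over $\Theta$.

**Remark 2 (A common observation kernel).** Suppose that $\Omega$ is known not to depend on the action, and define genericity within that class. Then Theorem 1(a) holds for $O\ge I+1$, and Theorem 1(b) holds for $O\ge I+3$. Section EC.3.3 gives the changes to the proof.

## 5. Conclusion and Future Work

For a generic POMDP, every policy that keeps using all actions is locally informative exactly when $O\ge I$. One more observation gives global identification. Exploitation data can therefore do almost all of the learning, even when rewards are hidden.

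Three questions remain. We do not know whether global identification holds when $O=I$. Our constants are not quantitative. Finally, Theorem 2 does not provide an efficient spectral estimator for arbitrary policies.

## References

Allman E, Matias C, Rhodes J (2009) Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Azizzadenesheli K, Lazaric A, Anandkumar A (2016) Reinforcement learning of POMDPs using spectral methods. *COLT*.

Breuillard E, Green B, Guralnick R, Tao T (2012) Strongly dense free subgroups of semisimple algebraic groups. *Israel J. Math.* 192.

Chen F, Wang H, Xiong C, Mei S, Bai Y (2023) Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.

Chiantini L, Ottaviani G (2012) On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.

Furstenberg H (1963) Noncommuting random products. *Trans. Amer. Math. Soc.* 108.

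Gustavsson I, Ljung L, Söderström T (1977) Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica* 13.

Jajoo P (2026) Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Lang S (2002) *Algebra*, 3rd ed. Springer.

Liu Q, Chung A, Szepesvári C, Jin C (2022) When is partially observable reinforcement learning not scary? arXiv:2204.08967.

Luo Y, et al. (2026) Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

Petrie T (1969) Probabilistic functions of finite state Markov chains. *Ann. Math. Statist.* 40.

Russo A, Metelli AM, Restelli M (2025a) Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*.

Russo A, Metelli AM, Restelli M (2025b) Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*.

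Shaw S, Manderson T, Kessens C, Roy N (2026) Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.

Xiong Y, Chen N, Gao X, Zhou X (2022) Sublinear regret for learning POMDPs. *Production Oper. Management* 31. arXiv:2107.03635.

Zhang J, Amin S, Zhang J, Jaillet P (2026) From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575.

Zhang T (2006) From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

---

# E-Companion

A *complex parameter* is a point of $\mathbb C^d$, viewed as matrices with $P_i\mathbf 1=\mathbf 1$ and $\sum_oD_{i,o}=\mathrm{Id}$. We call a condition *closed* if it is defined by polynomial equations with rational coefficients. A closed condition that fails at one complex parameter fails at every generic model.

## EC.1. Two Preliminary Lemmas

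**Lemma EC.1.** *Let $\theta$ be the true model, let $\theta'\in\Theta_J$, and put $e_n=C(1+n\|\theta_J-\theta'\|)$. Given any history, the expected reward over the next $n$ periods is*

- *at most $n\rho_J(\theta')+e_n$ under any policy with actions in $J$;*
- *at least $n\rho_J(\theta')-e_n$ under the greedy policy of $\theta'$ on $J$, whatever the current value of its filter.*

*In particular, $\rho_J$ is Lipschitz.*

*Proof.* Count time from the present. Let $h'$ solve (2) for $\theta'$, let $b_t'$ be its filter, and let $b_t$ be the true belief. By Proposition 1(a), both $\|b_t-b_t'\|_1$ and $\|p_t-p_t'\|_1$ are at most $C(\|\theta_J-\theta'\|+\alpha^t)$. Since $h'$ has bounded span,
$$\mathbb E\big[R(M_t,I_t)+h'(b_{t+1}')-h'(b_t')\big]\le\rho_J(\theta')+C(\|\theta_J-\theta'\|+\alpha^t).$$
For greedy actions, the reverse inequality holds with the error subtracted. Summing gives both bounds.

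For the last claim, apply the upper bound to the greedy policy of $\theta$, let $n\to\infty$, and exchange the two models. ∎

**Lemma EC.2.** *Let $\theta$ be generic, and let $w,w'$ be paths whose first observations are $1$ and $2$. Then $A_w$ and $A_{w'}$ have no common invariant subspace other than $0$ and $\mathbb R^M$.*

*Proof.* By Burnside's theorem, reducibility over $\mathbb C$ is a closed condition. It suffices to find one complex parameter at which the pair is irreducible.

Take $P_i=P$, $D_{i,1}=D$, and $D_{i,o}=(\mathrm{Id}-D)/(O-1)$ for $o\ge2$. Then $A_w$ and $A_{w'}$ are nonzero multiples of positive words in $B_1=DP$ and $B_2=(\mathrm{Id}-D)P$. These words start with different letters, so they do not commute in the free group.

Theorem 1.1 of Breuillard et al. (2012) gives a free subgroup of $SL_M(\mathbb C)$ on two generators in which any two noncommuting elements generate a Zariski-dense subgroup. Hence the pairs $(B_1,B_2)$ for which our two words act irreducibly form a nonempty Zariski-open set. This set is dense in the Euclidean topology.

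We can therefore choose such a pair with three further properties:

- $P=B_1+B_2$ is invertible;
- $D=B_1P^{-1}$ has distinct eigenvalues;
- $P$ has an eigenvector with no zero coordinate in an eigenbasis of $D$.

Indeed, these properties hold near any pair for which $P$ is positive and invertible and $D$ is diagonal with distinct entries. Multiplying $B_1,B_2$ by a common scalar and changing basis now makes $D$ diagonal and $P\mathbf 1=\mathbf 1$. Both operations preserve irreducibility. ∎

## EC.2. Proof of Proposition 2

**Part (a).** For a tree $\tau$, let $K_l(\tau)$ be the space of row vectors $x$ with $xA_w\mathbf 1=0$ for all its paths of length at most $l$. The integers $\max_\tau\dim K_l(\tau)$ are nonincreasing and at most $M-1$. So they equal some $r$ for all $l\ge l_0$. Suppose that $r\ge1$.

The trees form a compact product space. For $l\ge l_0$, the sets $\{\tau:\dim K_l(\tau)=r\}$ are nonempty, compact and nested. Their intersection $\mathcal T$ is therefore nonempty. On $\mathcal T$, the space $K(\tau)=\bigcap_lK_l(\tau)$ equals $K_{l_0}(\tau)$, so it takes finitely many values.

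Let $\tau\in\mathcal T$ have root action $i$, and let its subtree $\tau_o$ after observation $o$ have root action $j$. Then
$$K(\tau)D_{i,o}P_j\subseteq K(\tau_o).$$
The left side has dimension $r$, so equality holds and $\tau_o\in\mathcal T$.

The pairs (root action, $K(\tau)$) thus form a finite directed graph in which every vertex has an edge for each observation. Take a vertex in a strongly connected component that no edge leaves. It has closed walks starting with observations $1$ and $2$. Both walks preserve its subspace, contradicting Lemma EC.2. Hence $r=0$.

**Part (b).** Suppose the claim fails, and take a proper subspace $V$ of least dimension with $\mathbb P(q_0\in V)>0$. Then $V\ne0$. Choose $i$ such that $E_t=\{q_t\in V,\ I_t=i\}$ has positive probability.

Fix $o\in\{1,2\}$. By (3), $E_0\cap\{O_1=o\}$ has positive probability. By Poincaré recurrence, there is a path $w$ of some length $l$, with first observation $o$, such that with positive probability $E_0$ occurs, the process follows $w$, and $E_l$ occurs.

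On that event, $q_0\in V\cap VA_w^{-1}$. Minimality gives $VA_w=V$. The two choices of $o$ contradict Lemma EC.2. ∎

## EC.3. Proof of Proposition 3

Discard the actions that do not occur in the graph. This can only decrease $I$, and $\theta$ remains generic.

Call an action $s$ a *hub* if every edge leaving a vertex with action other than $s$ enters a vertex with action $s$. If $I=1$, the only action is a hub.

### EC.3.1. A Linear System

Given matrices $Z_{v,o}$, consider the following equations, one for each edge:
$$(X_v+Z_{v,o})D_{i,o}P_j=\dot D_{i,o}P_j+D_{i,o}\dot P_j+D_{i,o}P_jX_{v'}.\tag{EC.1}$$
The unknowns are complex matrices with $X_v\mathbf 1=\dot P_j\mathbf 1=0$ and $\dot D_{i,o}$ diagonal.

**Lemma EC.3.** *Let $\theta$ be generic.*

*(a) If $O\ge I$ and all $Z_{v,o}=0$, then (EC.1) has only the zero solution.*

*(b) Let $O>I$, let $s$ not be a hub, and let $H\subset\mathbb C^O$ be a linear hyperplane. Let $Z_v$ be matrices that vanish unless $i(v)=s$. If (EC.1) is solvable with $Z_{v,o}=z_oZ_v$ for every $z\in H$, then every $Z_v$ is diagonal.*

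*Proof.* **Step 1: reduction to $P_j=\mathrm{Id}$.** In (b), define a *solution* to be a family $(Z_v)$, vanishing unless $i(v)=s$, together with unknowns that depend linearly on $z\in H$ and satisfy (EC.1). The hypothesis provides one, by solving on a basis of $H$.

Solutions form a vector space. It contains an $M$-dimensional space of *trivial* solutions. In these, $Z_v=Y$ whenever $i(v)=s$, for one diagonal matrix $Y$; also $\dot D_{s,o}=z_oYD_{s,o}$, and the other unknowns vanish. In (a), call only the zero solution trivial. We show that all solutions are trivial.

The existence of a nontrivial solution is a rank condition, so it is closed in $(\theta,H)$. The hyperplane $H$ ranges over a projective space. By the main theorem of elimination theory, existence for *some* $H$ is closed in $\theta$. It therefore suffices to work at the parameter obtained from $\theta$ by replacing every $P_j$ with $\mathrm{Id}$, with $H$ arbitrary.

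**Step 2: decoupling the vertices.** Fix $m\ne m'$. Let $x_v,\zeta_v,u_j$ be the $(m,m')$ entries of $X_v,Z_v,\dot P_j$, with $\zeta=0$ in (a). That entry of (EC.1) is the case $\beta=1$ of
$$\lambda_{i,o}(x_v+z_o\zeta_v)=u_j+\beta x_{v'},\qquad \lambda_{i,o}=\frac{\Omega(o\mid m',i)}{\Omega(o\mid m,i)}.\tag{EC.2}$$

The $\lambda_{i,o}$ are algebraically independent. Indeed, every positive vector with entries on both sides of $1$ is a ratio of two probability vectors. So the image of the ratio map contains an open set, and generic models have generic ratios.

As in Step 1, the existence of a nonzero solution of (EC.2), for some $H$, is closed in $(\lambda,\beta)$. It is also invariant under scaling $(\lambda,\beta)$, since $u$ can be rescaled. If it held at our generic point $(\lambda,1)$, it would hold whenever $\beta=1$, hence whenever $\beta\ne0$, hence everywhere.

It therefore suffices to exclude nonzero solutions at $\beta=0$:
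$$\lambda_{i,o}(x_v+z_o\zeta_v)=u_j\quad\text{on every edge}.\tag{EC.3}$$

**Step 3: counting.** In (a), suppose that $x_v\ne0$. The $O$ numbers $\lambda_{i,o}x_v$ are distinct and nonzero, and all occur among $u_1,\dots,u_I$. This forces $O=I\ge2$, and these numbers are exactly the $u_j$.

A vertex with another action $i'$ then also has nonzero $x$, and the same conclusion applies to it. So the sets $\{\lambda_{i,o}\}_o$ and $\{\lambda_{i',o}\}_o$ are proportional, contradicting algebraic independence. Thus $x=0$. Every action has an incoming edge, so $u=0$.

In (b), consider a vertex with $\zeta_v=0$. Since $O>I$, two different observations lead from it to the same action. Hence $x_v\equiv0$ on $H$, and $u_j\equiv0$ for every action $j$ entered from $v$.

This applies to all vertices with action other than $s$. Since $s$ is not a hub, one of them enters an action other than $s$. By strong connectivity, one of them enters $s$. So at least two of the $u_j$ vanish identically.

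If some $\zeta_v\ne0$, then (EC.3) recovers $z\in H$ from $x_v$ and the remaining $u_j$. These are at most $I-1$ linear functions, whereas $\dim H=O-1>I-1$. Therefore $\zeta=0$, and then $x=u=0$.

**Step 4: the diagonal entries.** At $P_j=\mathrm{Id}$, we have shown that $X_v$, $Z_v$ and $\dot P_j$ are diagonal. The row-sum constraints give $X_v=\dot P_j=0$. Equation (EC.1) becomes $\dot D_{i,o}=Z_{v,o}D_{i,o}$, so the solution is trivial. ∎

### EC.3.2. Completion of the Proof

For Proposition 3(a), take the coefficient of $\iota$ in (4). It shows that $(-X,\dot\theta)$ solves (EC.1) with $Z=0$, and Lemma EC.3(a) applies. We turn to (b).

Call an invertible matrix *monomial* if each column has exactly one nonzero entry. We first record that
$$G_v\text{ monomial}\ \Longrightarrow\ G_v=\mathrm{Id}\ \text{ and }\ D'_{i(v),o}=D_{i(v),o}\text{ for all }o.\tag{EC.4}$$
Indeed, $G_v\mathbf 1=\mathbf 1$ makes $G_v$ a permutation matrix. Multiplying (4) by $\mathbf 1$ gives $G_vD'_{i,o}\mathbf 1=D_{i,o}\mathbf 1$. For $o=1$, the vectors $D'_{i,1}\mathbf 1$ and $D_{i,1}\mathbf 1$ are sorted in the same order by Assumption 2, and the second has distinct entries. So the permutation is the identity, and (EC.4) follows.

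**Step 1: $\theta'$ is generic.** Let $\mathbb K\subset\mathbb R$ be the field generated by the entries of $\theta$, $\theta'$ and all $G_v$. Let $\partial$ be a derivation of $\mathbb K$ with $\partial P_j'=0$ for all $j$. Differentiate (4) and multiply on the right by $G_{v'}^{-1}$. This gives (EC.1) with
$$X_v=(\partial G_v)G_v^{-1},\qquad\dot\theta=\partial\theta,\qquad Z_{v,o}=G_v(\partial D'_{i,o})(D'_{i,o})^{-1}G_v^{-1}.\tag{EC.5}$$
If $\partial\theta'=0$, then $Z=0$, and Lemma EC.3(a) shows that $\partial=0$.

We use two facts about characteristic zero (Lang 2002, Chapter VIII, §5). A finitely generated extension with no nonzero derivation over the base field is algebraic. Also, derivations extend to finite extensions.

Thus $\mathbb K$ is algebraic over $\mathbb Q(\theta')$. Since $\mathbb K$ contains the generic model $\theta$, comparing transcendence degrees shows that $\theta'$ is generic. Moreover, every derivation of $\mathbb Q(\theta')$ extends to $\mathbb K$.

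**Step 2: actions that are not hubs.** Fix such an action $s$ and a state $m$. Let
$$H=\Big\{z\in\mathbb C^O:\sum_oz_o\Omega'(o\mid m,s)=0\Big\}.$$
Take $z\in H$ with coordinates in $\mathbb Q(\theta')$. By Step 1, there is a derivation with $\partial\Omega'(o\mid m,s)=z_o\Omega'(o\mid m,s)$ for all $o$ that kills all other entries of $\theta'$.

Let $E_m$ be the $m$th diagonal matrix unit. Then (EC.5) gives $Z_{v,o}=z_oG_vE_mG_v^{-1}$ when $i(v)=s$, and $Z_{v,o}=0$ otherwise. Such vectors $z$ span $H$, so Lemma EC.3(b) shows that $G_vE_mG_v^{-1}$ is diagonal whenever $i(v)=s$.

This matrix has rank one, and its range is spanned by column $m$ of $G_v$. As $m$ was arbitrary, $G_v$ is monomial. By (EC.4), $G_v=\mathrm{Id}$ and $D'_{s,o}=D_{s,o}$.

**Step 3: hubs.** Let $s$ be a hub, and put
$$\mathcal G_s=\{G_v:i(v)=s\},\qquad\mathcal N_s=\mathcal G_s\setminus\{\mathrm{Id}\},\qquad\sigma_o(G)=D_{s,o}^{-1}GD'_{s,o}.$$
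Equation (4) shows that each $P_j'$ is invertible. On edges leaving action $s$, it reads
$$\sigma_o(G_v)=P_jG_{v'}(P_j')^{-1}.\tag{EC.6}$$

The maps $\sigma_o$ commute, so they define an action of $\mathbb Z^O$ on invertible matrices. This action preserves the set of monomial matrices.

Suppose that $n\in\mathbb Z^O\setminus\{0\}$ fixes $G$. Then the columns of $G$ are eigenvectors of $\prod_oD_{s,o}^{n_o}$. The diagonal entries of this product are nonconstant rational functions of disjoint sets of free coordinates, so they are distinct. Hence $G$ is monomial.

By (EC.4), the orbits that meet $\mathcal N_s$ are therefore free and contain no monomial matrix. Finite nonempty subsets of $\mathbb Z^O$ satisfy $|A+B|\ge|A|+|B|-1$, as one sees by ordering them lexicographically. Applying this in each orbit gives
$$\mathcal N_s\ne\emptyset\ \Longrightarrow\ \Big|\bigcup_o\sigma_o(\mathcal N_s)\Big|\ge|\mathcal N_s|+O-1.\tag{EC.7}$$

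*Case 1: $I\ge2$ and $s$ is the only hub.* Step 2 applies to all other actions. An edge from one of them into $s$ shows, by (4), that $\mathrm{Id}\in P_s\mathcal G_s(P_s')^{-1}$. By (EC.6), the union in (EC.7) is contained in
$$\big(P_s\mathcal G_s(P_s')^{-1}\setminus\{\mathrm{Id}\}\big)\cup\{P_j(P_j')^{-1}:j\ne s\}.$$
This set has at most $|\mathcal N_s|+I-1$ elements. Since $O>I$, we conclude that $\mathcal N_s=\emptyset$.

*Case 2: $I=1$, or there are at least two hubs.* With two hubs, no third action can occur, since each of its edges would have to enter both. The two hubs then alternate.

In either situation, each action $s$ has a unique successor $s^+$. By (EC.6), $\bigcup_o\sigma_o(\mathcal G_s)$ injects into $\mathcal G_{s^+}$. So $|\mathcal G_{s^+}|\ge|\mathcal G_s|$, and (EC.7) makes this strict if $\mathcal N_s\ne\emptyset$. Going around the cycle shows that every $\mathcal N_s$ is empty.

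Thus all $G_v=\mathrm{Id}$. Now (EC.4) gives $D'=D$, and (4) gives $P'=P$. ∎

### EC.3.3. Changes for Remark 2

The parameter constructed in Lemma EC.2 already has a common observation kernel, so Proposition 2 is unchanged. In Lemma EC.3, both $\dot D$ and $\lambda$ lose the index $i$. Part (a) holds for $O>I$, because $O$ distinct numbers cannot occur among the $u_j$.

In part (b), allow $Z_v\ne0$ at all vertices. A nonzero $\zeta_v$ would recover $z\in H$ from $I+1$ linear functions, which is impossible for $O\ge I+3$. Step 2 of Section EC.3.2 then covers all vertices, and Step 3 is not needed. The proof of Theorem 1(a) and (b) below is unchanged.

## EC.4. Proof of Theorem 1

### EC.4.1. Parts (a) and (b)

**Step 1: a deterministic claim.** For a history of $T$ periods, let $N(w)$ count the occurrences of the path $w$. Let $N(w,o)$ count those followed by observation $o$. Call the history *$n$-regular* if
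$$N(w,o)\ge\epsilon N(w)-T/n$$
for all $o$ and all $w$ of length at most $n$.

Each observation has conditional probability at least $\epsilon$. By Azuma's inequality, the history is $n$-regular with probability at least $1-C_ne^{-T/(2n^2)}$, for every model and policy.

It suffices to find $n$ such that (5) holds with $c=1/n$ whenever:

- $T\ge n$, and the history is $n$-regular and lies in $\mathcal C_T(\eta)$;
- $\|\theta-\theta^\circ\|\le1/n$;
- $\theta'\in\Theta$, with $\|\theta'-\theta^\circ\|\le1/n$ if $O=I$.

Suppose that each $n$ has a counterexample, with horizon $T_n$ and models $\theta^n,\theta'^n$. Put $\kappa_n=\|\theta'^n-\theta^n\|>0$.

**Step 2: a stationary limit.** Along the $n$th history, let $q_t,q_t'$ be the predicted beliefs of the two models, and put $\delta_t=(q_t'-q_t)/\kappa_n$. By Proposition 1(a), the tuples $(I_t,O_{t+1},q_t,\delta_t)$ lie in a fixed compact set.

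Extend this sequence periodically and shift it by a uniformly random time. Along a subsequence, the resulting laws converge weakly to a stationary law. We may also assume that $\kappa_n\to\kappa$ and $(\theta'^n-\theta^n)/\kappa_n\to\dot\theta$, with $\|\dot\theta\|=1$.

In the limit, each action has probability at least $\eta$, and regularity gives (3). From now on write $\theta=\theta^\circ$, and define
$$(\theta',q_t')=\begin{cases}(\theta+\kappa\dot\theta,\ q_t+\kappa\delta_t),&\kappa>0,\\ (\theta+\iota\dot\theta,\ q_t+\iota\delta_t),&\kappa=0.\end{cases}$$
The first case arises only if $O>I$.

The filter equations and their difference quotients pass to the limit. Since $S_{T_n}/(T_n\kappa_n^2)\to0$, the two predictions agree almost surely. Hence $q_t\mathbf 1=q_t'\mathbf 1=1$ and
$$\begin{aligned}p_t(O_{t+1})\,q_{t+1}&=q_tD_{I_t,O_{t+1}}P_{I_{t+1}},\\ p_t(O_{t+1})\,q'_{t+1}&=q'_tD'_{I_t,O_{t+1}}P'_{I_{t+1}},\end{aligned}\tag{EC.8}$$
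with the same positive scalar in both lines.

Both $q_t$ and $q_t'$ are $\mathcal F_t$-measurable. For real filters, this follows from Proposition 1(a). When $\kappa=0$, the bounded sequence $\delta_t$ solves the linearized filter recursion. By Proposition 1(a), products of its Jacobians decay geometrically on vectors with zero sum. Iterating backward therefore expresses $\delta_t$ as a convergent series in the past.

**Step 3: finitely many changes of coordinates.** Let $W_t$ be the set of paths of length at most $l_0$, starting at $I_t$, that have positive conditional probability given $\mathcal F_t$. By (3), every path in $W_t$ shorter than $l_0$ extends by each observation and some action. So $W_t$ contains all paths of some tree up to length $l_0$.

For $w\in W_t$, almost surely,
$$q_tA_w\mathbf 1=q_t'A_w'\mathbf 1.$$
Indeed, (EC.8) gives this identity whenever $w$ occurs, and both sides are $\mathcal F_t$-measurable.

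By Proposition 2(a), we can choose $M$ paths in $W_t$, including the path of length zero, whose vectors $A_w\mathbf 1$ form an invertible matrix $B$. Make this choice a function of $W_t$ alone. Let $B'$ be the corresponding matrix for $\theta'$.

Then $q_t=q_t'F_t$, where $F_t=B'B^{-1}$ takes finitely many values and satisfies $F_t\mathbf 1=\mathbf 1$. Each value of positive probability is invertible. For $\kappa>0$, this follows from Proposition 2(b), since $q_t$ lies in its row space. For $\kappa=0$, it equals $\mathrm{Id}$ modulo $\iota$. Put $G_t=F_t^{-1}$, so that $q_t'=q_tG_t$.

**Step 4: the feedback graph.** Take as vertices the values of $(I_t,G_t)$ that have positive probability. Take as edges the transitions of positive probability, labeled by $O_{t+1}$.

By (3), each vertex has an edge for every observation. By Poincaré recurrence, every edge lies on a cycle. So each connected component is a feedback graph.

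On the event that a given edge is traversed, (EC.8) gives
$$q_t\big(G_vD'_{i,o}P_j'-D_{i,o}P_jG_{v'}\big)=0.$$
By Proposition 2(b), applied to each coefficient of $\iota$ when $\kappa=0$, the matrix in parentheses vanishes. This is (4).

Every action occurs in some component. Proposition 3 therefore gives $\dot\theta=0$, a contradiction. ∎

### EC.4.2. Part (c)

Write $\theta=\theta^\circ$ and fix an action $s$. Since $I-1\ge O$, we can assign an observation $o(j)$ to each $j\ne s$ so that every observation is used.

Play $s$ in even periods. In odd periods, after seeing $o$, play the actions with $o(j)=o$ in rotation. Each observation has conditional probability at least $\epsilon$, which gives the frequency bound.

For $G$ near $\mathrm{Id}$ with $G\mathbf 1=\mathbf 1$, set
$$P_s'=P_sG,\qquad D'_{s,o}=\operatorname{diag}(G^{-1}D_{s,o}\mathbf 1).$$
For $j\ne s$, set
$$P_j'=(D'_{s,o(j)})^{-1}G^{-1}D_{s,o(j)}P_j,\qquad D'_{j,o}=D_{j,o}.$$
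The sum-to-one constraints hold, and $\theta$ is interior, so $\theta'\in\Theta$. Distinct matrices $G$ give distinct models because $P_s$ is invertible. Finally,
$$P_s'D'_{s,o}\mathbf 1=P_sD_{s,o}\mathbf 1,\qquad P_s'D'_{s,o(j)}P_j'=P_sD_{s,o(j)}P_j.$$
So every history of this policy has the same probability in both models. The matrices $G$ form a family of dimension $M(M-1)$. ∎

## EC.5. Proof of Theorem 2

All entries of $b_0P_i$ lie in $[\epsilon,1]$. Changing the initial law therefore changes the probability of any history by a factor of at most $1/\epsilon$. We may assume that the initial law is uniform.

Put $\Lambda(\theta')=\sqrt{L_T(\theta')/L_T(\theta)}$. Probability vectors satisfy $\sum_o\sqrt{p(o)p'(o)}\le\exp(-\|p-p'\|_1^2/8)$. Successive conditioning gives
$$\mathbb E\big[\Lambda(\theta')e^{S_T(\theta,\theta')/8}\big]\le1.$$

Let $\mathcal E$ be the event that (5) holds on all of $V$. With $c$ from (5), let $f(\theta')=cT\|\theta'-\theta\|^2/16$. Let $B$ be the set of models in $\Theta$ within $T^{-1/2}$ of $\theta$. Since $\Theta$ is a convex body, its volume $|B|$ is at least a constant times $T^{-d/2}$. On $\mathcal E$ we have $S_T/8\ge2f$, so
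$$\mathbb E\Big[1_{\mathcal E}\int_V\Lambda e^f\Big]\le\int_Ve^{-f}\le C|B|.\tag{EC.9}$$

For $\theta'\in B$, Proposition 1(a) bounds each one-step chi-square divergence by $C/T$. Hence $\mathbb E[\Lambda(\theta')^{-2}]\le(1+C/T)^T$. By Jensen's inequality, $Y=|B|^{-1}\int_B\Lambda$ satisfies $\mathbb E[1/Y]\le C$.

Given the data, the probability that $f(\hat\theta)\ge y$ is at most $e^{-y}(|B|Y)^{-1}\int_V\Lambda e^f$. Split according to whether $Y<e^{-y/2}$. Markov's inequality and (EC.9) give
$$\mathbb P\big(\mathcal E,\ f(\hat\theta)\ge y\big)\le Ce^{-y/2}.$$

Take $y=cTx^2/16$. By Theorem 1, $\mathbb P(\mathcal C_T(\eta)\setminus\mathcal E)\le Ce^{-cT}$. This term is absorbed because only $x\le1$ matters. ∎

## EC.6. Proof of Theorem 3

Constants may now depend on $\theta$ and $R$. We consider large $k$, since the earlier episodes contribute a constant.

**Step 1: the pilot.** Let $\mathcal A_k=\{\|\tilde\theta^k-\theta\|\le k^{-2}\}$. Since $O>1$, Theorem 2 applies to each single-action run with $V=\Theta_{\{i\}}$. It gives $\mathbb P(\mathcal A_k^c)\le Ce^{-ck^2}$.

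Let $J$ be the first listed set with $\rho_J(\theta)=\rho^*$. By the Lipschitz property in Lemma EC.1, $J_k=J$ on $\mathcal A_k$. On $\mathcal A_{k-1}\cap\mathcal A_k$, episode $k$ therefore uses $\hat\theta^{k-1}$, which is within $3(k-1)^{-2}$ of $\theta_J$.

**Step 2: every action in $J$ is used.** This is immediate if $|J|=1$. Otherwise, the minimality of $J$ gives $\Delta>0$ with $\rho_{J\setminus\{i\}}(\theta)\le\rho^*-\Delta$ for all $i\in J$.

Work on $\mathcal A_{k-1}\cap\mathcal A_k$, and split the exploitation phase into blocks of length $n$. Let $\gamma$ be the conditional probability, given the past, that a given block contains action $i$.

Compare the policy with one that agrees with it until it would first play $i$, and then stays in $J\setminus\{i\}$. Their expected block rewards differ by at most $n\gamma$. Lemma EC.1 gives
$$n\rho^*-C(1+nk^{-2})\le n(\rho^*-\Delta)+C+n\gamma.$$
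Hence $\gamma\ge\Delta/2$ for a large fixed $n$ and all large $k$.

By Azuma's inequality, there is a fixed $\eta>0$ such that every action in $J$ is used at least $\eta2^k$ times, except with conditional probability $Ce^{-c2^k}$.

**Step 3: summation.** The model $\theta_J$ is generic, and $|J|\le O$. On $\mathcal A_k$, the set $V_k$ contains all models of $\Theta_J$ within $2^{-k/2}$ of $\theta_J$. It also lies in the neighborhood that Theorem 1 provides for $\theta_J$ and $\eta$.

Apply Theorem 2 conditionally at the start of the exploitation phase, and integrate its tail bound. Together with Step 2, this gives
$$\mathbb E\big[1_{\mathcal A_{k-1}\cap\mathcal A_k}\|\hat\theta^k-\theta_J\|\big]\le C2^{-k/2}.$$
By Lemma EC.1, the expected regret of episode $k+1$, or of any initial part of it, is at most
$$I(k+1)^6+C2^{k/2}+C2^ke^{-ck^2}.$$
At most $\log_2T+1$ episodes begin before time $T$. Summing gives $\mathbb E[\mathcal R_T]\le C\sqrt T$. ∎
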